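# Exact Inference after Linear Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what can be inferred from the data that linear ensemble sampling collects. For adaptively collected data, the standard confidence interval for a mean reward is $\sqrt{d\log T}$ times wider than for a fixed design, where $d$ is the dimension and $T$ the horizon. We prove that ensemble sampling escapes this penalty with no change to the algorithm. Under Gaussian noise, moving the least-squares estimate away from the ensemble mean gives an estimator that is exactly unbiased and exactly normal, conditionally on every arm and every model of the run. At a tuning with regret $\tilde{\mathcal O}(d^{3/2}\sqrt T)$, its intervals are at most $\sqrt2$ times the fixed-design width, on every arm set. For bounded rewards of unknown distribution, a constant fraction of the rounds forms an exact holdout sample. The correction is needed: at the same tuning, least squares can be off by $\tilde\Omega(\sqrt d)$ standard errors. Finally, larger ensembles are provably worse for conditional inference. On a two-armed instance, the optimal interval length grows from order $T^{-1/2}$ for small ensembles to order $T^{-1/4}$ for Linear Perturbed-History Exploration (LinPHE).

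## 1 Introduction

Ensemble sampling [18] maintains $m$ models, trains each on its own perturbed copy of the rewards, and lets one model act in each round. Its regret in linear bandits is now well understood. Following the first frequentist analysis [10], Lee and Oh [15] proved an $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ bound with $m$ of order $K\log T$ for $K$ arms. Janz, Akhavan and Szepesvári [9] reduced $m$ to order $d\log T$ for arbitrary arm sets. Lee and Oh also showed that LinPHE [12] is the case $m=T$ with round-robin selection, and that their bound does not deteriorate as $m$ grows. Judged by these bounds, a small ensemble is simply a cheaper LinPHE.

In this work, we ask whether a small ensemble provides anything that LinPHE does not. It does, once the data are used for inference. An ensemble with perturbation variance $\beta^2$ sees each reward only through $m$ noisy copies, which carry the information of one copy with added variance $\beta^2/m$. The regret analysis calls for both $m$ and $\beta^2/\sigma^2$ to be of order $d\log T$, where $\sigma^2$ is the noise variance. These two quantities cancel, so a constant share of the information in each reward never influences the choice of arms.

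Our contributions are as follows.

- **An exact pivot (Theorem 1).** Under Gaussian noise, a closed-form estimator has the fixed-design normal law conditionally on the run, with variance multiplied by $1+m\sigma^2/\beta^2$. This removes the factor $\sqrt{d\log T}$ from the general finite-sample intervals, even for targets chosen after inspecting the ensemble.
- **A hidden holdout (Theorem 2).** For bounded rewards, an analyst can mark a constant fraction of the rounds so that the marked rewards are conditionally independent draws from their true distributions.
- **Failure of least squares (Theorem 3).** On the sphere, least squares underestimates the mean of a fixed arm by $\tilde\Omega(\sqrt{d/T})$. The corrected estimator has error $\mathcal O(1/\sqrt T)$ on the same data.
- **The cost of a large ensemble (Theorem 4).** For conditionally valid inference, the factor $1+m\sigma^2/\beta^2$ is optimal up to a constant whenever $m\le\beta\sqrt T/\sigma$. For LinPHE the loss is polynomial in $T$.

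### 1.1 Related Work

The self-normalized bound of Abbasi-Yadkori et al. [1] applies to every adaptive design. Its dependence on dimension and horizon cannot be removed in general [11, 14]. Online debiasing [4, 11] gives asymptotic intervals under conditions on the exploration. Another line of work verifies the stability condition of Lai and Wei [13] for particular algorithms. These include multi-armed Thompson sampling with inflated variance [7], LinUCB with an enlarged bonus on the unit ball [5], and a penalized EXP4 [22]. Our intervals need no stability or eigenvalue condition and hold at every horizon. We know of no earlier study of inference after ensemble sampling. Recent work on randomized exploration concerns ensemble size [8] and minimax regret [6].

Two classical devices underlie our positive results. Theorem 1 uses the Gaussian decomposition behind randomized selective inference and data fission [16, 23, 25]. Theorem 2 uses a minorization of the Gaussian kernel, known as the privacy blanket [2], with retrospective marking as in [19]. Noise has also been added to bandit algorithms on purpose to control bias [20, 21], and a designer can always obtain a holdout by hiding rewards from the algorithm. What is new here is that ensemble sampling already contains the required noise, in the right amount, while training on every reward. The closest predecessor of Theorem 4 is the study of optimal conditional inference in batched experiments by Chen and Andrews [3].

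## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $A^+$ for the pseudoinverse. The standard normal density and distribution function are $\varphi$ and $\Phi$. The density of $\mathcal N(0,\tau^2)$ is $\varphi_\tau$, and $z_\delta=\Phi^{-1}(1-\delta/2)$. The letters $c,C$ denote positive universal constants that may change between lines. Throughout, $L=\log T$.

### 2.2 Problem Setting

The arm set $\mathcal X$ is a compact subset of the unit ball of $\mathbb R^d$. In round $t\in[T]$, the agent pulls $X_t\in\mathcal X$ and observes $Y_t=X_t^\top\theta^*+\eta_t$. Here $\|\theta^*\|\le S$, and $\eta_t$ is conditionally $\sigma$-subGaussian with $\sigma>0$. With $x^*$ an optimal arm, the regret is $R(T)=\sum_t(x^*-X_t)^\top\theta^*$. Let $\mathcal F_t$ be generated by everything observed or sampled in the first $t$ rounds. We write
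$$V_t=I+\sum_{s\le t}X_sX_s^\top,\qquad G=V_T-I,\qquad \theta^{\mathrm{LS}}=G^+\sum_{t\le T}X_tY_t .$$

## 3 Ensemble Sampling for Linear Bandits

We study Algorithm 1 of [15] with Gaussian perturbations and regularization parameter $1$.

> **Algorithm 1 (linear ensemble sampling).** Inputs: ensemble size $m$, scale $\beta>0$, selection rule.
>
> Draw $W^j\sim\mathcal N(0,\beta^2I)$ and set $\theta_0^j=W^j$ for $j\in[m]$. For $t=1,\dots,T$:
> 1. Select $j_t\in[m]$.
> 2. Pull $X_t=\arg\max_{x\in\mathcal X}x^\top\theta_{t-1}^{j_t}$ and observe $Y_t$.
> 3. For each $j$, draw $Z_t^j\sim\mathcal N(0,\beta^2)$ and set $U_t^j=Y_t+Z_t^j$.
> 4. For each $j$, set $\theta_t^j=V_t^{-1}\big(W^j+\sum_{s\le t}X_sU_s^j\big)$.

Ties are broken by a fixed measurable rule. The **transcript** $\mathcal T$ consists of all the variables $W^j$, $j_t$, $X_t$ and $U_t^j$. It determines every model at every time. The selection rule may depend arbitrarily on the transcript so far and on independent random seeds. This covers uniform sampling, round robin, and selection of the most optimistic model.

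Our results depend on the ratio
$$r=m\sigma^2/\beta^2 .$$
By the **standard tuning** we mean uniform selection, $T\ge\max(d,3)$, and
$$m=\lceil C_0dL\rceil,\qquad\beta=\sigma\sqrt m+2S,$$
where $C_0$ is a sufficiently large universal constant. It satisfies $r\le1$.

**Proposition 1.** *Under the standard tuning, $R(T)\le C\beta dL\sqrt T=\mathcal O\big((d\log T)^{3/2}\sqrt T\big)$ with probability at least $1-4/T$.*

This is essentially the result of [9], and we do not claim it as new. That paper states it for a time-varying scale, so Appendix A includes a proof for a constant scale.

## 4 Confidence Intervals from Linear Ensemble Sampling

We treat two reward models.

**Assumption G (Gaussian noise).** The $\eta_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the algorithm's randomness, and $\sigma$ is known.

**Assumption B (Bounded rewards).** Given $\mathcal F_{t-1}$ and $j_t$, the reward $Y_t$ has law $\nu_{X_t}$. Each $\nu_x$ is an unknown distribution on $[-\sigma,\sigma]$ with mean $x^\top\theta^*$.

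Let $\bar Z_t$ and $\bar U_t=Y_t+\bar Z_t$ be the averages of $Z_t^j$ and $U_t^j$ over $j$. Define
$$Y_t^\circ=Y_t-r\bar Z_t,\qquad\theta^\circ=G^+\sum_{t\le T}X_tY_t^\circ .$$

**Theorem 1 (Exact inference).** *Suppose Assumption G holds, and let $\mathcal X,m,\beta,T$ and the selection rule be arbitrary. Conditionally on $\mathcal T$, the $Y_t^\circ$ are independent with laws $\mathcal N\big(X_t^\top\theta^*,(1+r)\sigma^2\big)$. Hence, for every $\mathcal T$-measurable $x$ in the span of the pulled arms,*
$$x^\top(\theta^\circ-\theta^*)\ \big|\ \mathcal T\ \sim\ \mathcal N\big(0,\ (1+r)\sigma^2\|x\|_{G^+}^2\big).$$

**Discussion of Theorem 1.** For $x\ne0$, the interval $x^\top\theta^\circ\pm z_\delta\sigma\sqrt{1+r}\,\|x\|_{G^+}$ has conditional coverage exactly $1-\delta$. The target may be the most played arm, or the arm that the final ensemble recommends. The experiment may also be stopped by any rule based on the transcript.

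The correction has a simple form. Let $\theta^U=G^+\sum_tX_t\bar U_t$, which is the ensemble mean with its regularization removed. Then
$$\theta^\circ=\theta^{\mathrm{LS}}+r\,(\theta^{\mathrm{LS}}-\theta^U).$$
The algorithm cannot tell reward noise from its own perturbations, so it distorts both in the same way. The perturbations are observed, and their distortion reveals that of the noise.

**Table 1.** Intervals for $x^\top\theta^*$. Half-widths are in standard errors, ignoring regularization.

| Paper | Data collected by | Guarantee | Half-width |
|---|---|---|---|
| [1] | any algorithm | finite-sample | $\mathcal O\big(\sqrt{d\log T+\log(1/\delta)}\big)$ |
| [5] | LinUCB, enlarged bonus, unit ball | asymptotic, $x\perp\theta^*$ | $z_\delta$ |
| [22] | penalized EXP4 | asymptotic, fixed $x$ | $z_\delta$ |
| **This work** | ensemble sampling, standard tuning, any arm set | exact, conditional on the run | $\le\sqrt2\,z_\delta$ |

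For bounded rewards, set $\tau=\beta/\sqrt m$ and $q(u)=\varphi_\tau(|u|+\sigma)$. Then $q(u)\le\varphi_\tau(u-y)$ whenever $|y|\le\sigma$. After the run, use independent coins to place each round $t$ in a set $\mathcal H$ with probability
$$q(\bar U_t)\big/\varphi_\tau(\bar U_t-Y_t).$$

**Theorem 2 (Hidden holdout).** *Suppose Assumption B holds, and let $\mathcal X,m,\beta,T$ and the selection rule be arbitrary. Put $\alpha=2\Phi(-\sqrt r)$.*

1. *The indicators $\mathbf 1\{t\in\mathcal H\}$ are i.i.d. Bernoulli$(\alpha)$. Conditionally on $(\mathcal T,\mathcal H)$, the rewards $(Y_t)_{t\in\mathcal H}$ are independent with laws $\nu_{X_t}$.*
2. *Fix $\delta\in(0,1)$. Let $\lambda_0=1+\log(d/\delta)$, $V_{\mathcal H}=\lambda_0I+\sum_{t\in\mathcal H}X_tX_t^\top$ and $\theta^{\mathcal H}=V_{\mathcal H}^{-1}\sum_{t\in\mathcal H}X_tY_t$. For every $\mathcal T$-measurable $x$, with probability at least $1-\delta$ given $(\mathcal T,\mathcal H)$,*
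$$|x^\top(\theta^{\mathcal H}-\theta^*)|\le\Big(\sigma\sqrt{2\log(2/\delta)}+S\sqrt{\lambda_0}\Big)\|x\|_{V_{\mathcal H}^{-1}} .$$
3. *With probability at least $1-\delta$, we have $V_{\mathcal H}\succeq\frac\alpha2V_T$.*

**Discussion of Theorem 2.** The standard tuning gives $\alpha>0.31$. Every model is trained on every reward, yet about a third of the rewards can be analyzed by any method valid for a fixed design. Parts 2 and 3 give an interval whose multiplier of $\|x\|_{V_T^{-1}}$ is $\mathcal O(\sqrt{\log(d/\delta)})$.

One might suspect that ensemble sampling is mild enough for least squares to need no correction. The next theorem rules this out.

**Theorem 3 (Failure of least squares).** *There is a universal constant $C_1$ such that the following holds when $d\ge C_1L^3$ and $T\ge C_1(dL)^5$. Let $\mathcal X$ be the unit sphere, suppose Assumption G holds with $\sigma=1$, and use the standard tuning with $S=2$. Then for some $\theta^*$ with $1/2\le\|\theta^*\|\le2$, with probability at least $0.9$, the matrix $G$ is invertible and*
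$$\|x^*\|_{G^{-1}}\le\frac C{\sqrt T},\qquad x^{*\top}(\theta^*-\theta^{\mathrm{LS}})\ge c\sqrt{\frac d{L^3T}} .$$

**Discussion of Theorem 3.** The conditions hold, for example, when $T=d^6$ and $d$ is large. An interval centered at least squares therefore needs a multiplier $\tilde\Omega(\sqrt d)$, even for one deterministic target and unconditional coverage. By Theorem 1, $x^{*\top}\theta^\circ$ has error $\mathcal O(1/\sqrt T)$ on the same data. The correction thus improves the estimation error itself by a polynomial factor in $d$.

**Remark 1 (Beyond linear models).** The proofs of the first assertions of Theorems 1 and 2 use only that the algorithm sees $Y_t$ through $(U_t^j)_j$. They apply to neural ensembles trained on Gaussian-perturbed rewards, to nonlinear mean rewards, and to arm sets that change in response to past arms.

**Remark 2 (Scope).** Theorems 1 and 2 do not cover general martingale noise. They also do not cover variants that rescale or redraw old perturbations, as in [8, 9], because those variants access the unperturbed estimator.

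## 5 Analysis

### 5.1 Proof of Theorem 1

Let $\xi_t^j=\eta_t+Z_t^j$ and $\eta_t^\circ=\eta_t-r\bar Z_t$. The vectors $(\xi_t^1,\dots,\xi_t^m,\eta_t^\circ)$ are i.i.d. centered Gaussian, and
$$\operatorname{Cov}(\eta_t^\circ,\xi_t^j)=\sigma^2-\frac{r\beta^2}m=0,\qquad\operatorname{Var}(\eta_t^\circ)=\sigma^2+\frac{r^2\beta^2}m=(1+r)\sigma^2 .$$
So the sequence $(\eta_t^\circ)_t$ is independent of the collection formed by all $\xi_t^j$, all $W^j$ and the selection seeds.

Since $U_t^j=X_t^\top\theta^*+\xi_t^j$, induction on $t$ shows that the transcript is a function of that collection. Hence $(\eta_t^\circ)_t$ is independent of $\mathcal T$. The first claim follows from $Y_t^\circ=X_t^\top\theta^*+\eta_t^\circ$.

For $x$ in the range of $G$, we have $x^\top(\theta^\circ-\theta^*)=\sum_t(x^\top G^+X_t)\eta_t^\circ$. The coefficients are $\mathcal T$-measurable, and their squares sum to $\|x\|_{G^+}^2$. ∎

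### 5.2 Proof of Theorem 2

We use a standard matrix Chernoff bound, derived in Appendix B.

**Lemma 1.** *Let $A_t$ be $d\times d$ symmetric matrices adapted to a filtration $(\mathcal G_t)$, with $0\preceq A_t\preceq I$. With probability at least $1-\delta$, for all $t$,*
$$\sum_{s\le t}A_s\succeq\frac12\sum_{s\le t}\mathbb E[A_s\mid\mathcal G_{s-1}]-\log(d/\delta)\,I .$$

*Part 1.* Let $B_t=\mathbf 1\{t\in\mathcal H\}$. The algorithm never uses $B_t$, so we may regard it as drawn in round $t$. The vector $(U_t^j)_j$ is equivalent to the pair $(\bar U_t,\Delta_t)$, where $\Delta_t=(Z_t^j-\bar Z_t)_j$. By Gaussianity, $\Delta_t$ is independent of $(Y_t,\bar Z_t,B_t)$ and of the past.

Given the past and $j_t$, the law of $(Y_t,\bar U_t,B_t)$ is
$$\nu_{X_t}(dy)\,q(u)\,du\ \text{ on }\{B_t=1\},\qquad\nu_{X_t}(dy)\,\big(\varphi_\tau(u-y)-q(u)\big)\,du\ \text{ on }\{B_t=0\}.\tag{1}$$
Since $\int q=2\Phi(-\sigma/\tau)=\alpha$, the variable $B_t$ is Bernoulli$(\alpha)$ given the past and $X_t$.

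The joint law of the whole run is the product of the kernels (1), the selection kernels, and the laws of the $W^j$ and $\Delta_t$. The arms and selection kernels depend only on the transcript. Thus the value $y$ of $Y_t$ appears in no factor other than the $t$-th copy of (1). After fixing $\mathcal T$ and all $B_t$, the law of the rewards is therefore a product. Its $t$-th factor is $\nu_{X_t}$ whenever $B_t=1$.

*Part 2.* We have
$$x^\top(\theta^{\mathcal H}-\theta^*)=\sum_{t\in\mathcal H}(x^\top V_{\mathcal H}^{-1}X_t)\eta_t-\lambda_0x^\top V_{\mathcal H}^{-1}\theta^* .$$
By Part 1 and Hoeffding's lemma, the sum is conditionally subGaussian with variance proxy at most $\sigma^2\|x\|^2_{V_{\mathcal H}^{-1}}$. The last term is at most $S\sqrt{\lambda_0}\|x\|_{V_{\mathcal H}^{-1}}$ in absolute value.

*Part 3.* Apply Lemma 1 to $A_t=B_tX_tX_t^\top$, with $X_t$ included in $\mathcal G_{t-1}$. The conditional mean is $\alpha X_tX_t^\top$, so $V_{\mathcal H}\succeq I+\frac\alpha2G\succeq\frac\alpha2V_T$. ∎

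### 5.3 Proof of Theorem 3

The next lemma says that the models are spread out in every direction, while their average $\bar\theta_t=\frac1m\sum_j\theta_t^j$ is much more concentrated. It is proved in Appendix A.

**Lemma 2.** *There is a universal $p>0$ such that, under the standard tuning, the following hold for all $0\le t\le T$ with probability at least $1-3/T$.*

- (a) *For every $u\in\mathbb R^d$, at least $pm$ indices $j$ satisfy $u^\top(\theta_t^j-\theta^*)\ge\frac\beta2\|u\|_{V_t^{-1}}$.*
- (b) *$\|\theta_t^j-\theta^*\|_{V_t}\le C\beta\sqrt{dL}$ for all $j$.*
- (c) *$\|\bar\theta_t-\theta^*\|_{V_t}\le C\beta$.*

Put $D=dL$, so that $D\le\beta^2\le CD$, and let $\mu_t=\lambda_{\min}(V_t)$. The constants $c,C$ below do not depend on $C_1$, which is taken sufficiently large.

In Steps 1 to 3, fix any $\theta^*$ with $1/2\le\|\theta^*\|\le2$. We work on the events of Lemma 2, Proposition 1, and Lemma 1 with $A_t=X_tX_t^\top$ and $\delta=1/T$. A model $\theta$ pulls the arm $f(\theta)=\theta/\|\theta\|$.

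**Step 1: every direction is explored.** Let $u$ be a unit eigenvector of $V_t$ for $\mu_t$, with sign chosen so that $u^\top\theta^*\ge0$. For $s<t$ we have $\|u\|_{V_s^{-1}}^2\ge1/\mu_t$. By (a), at least $pm$ models satisfy $(u^\top\theta_s^j)^2\ge D/(4\mu_t)$. By (b), all models satisfy $\|\theta_s^j\|^2\le C(1+D^2/\mu_s)$. Lemma 1 therefore gives
$$\mu_t+2L\ \ge\ \frac{cD}{\mu_t}\sum_{s=0}^{t-1}\frac1{1+D^2/\mu_s}.\tag{2}$$

Using $\mu_s\ge1$ in (2) yields $\mu_t(\mu_t+2L)\ge ct/D$. Since $T\ge C_1D^5$, this implies $\mu_t\ge D^2$ for $t\ge\lfloor T/4\rfloor$. For $t\ge\lfloor T/2\rfloor$, at least $T/8$ terms of the sum in (2) are then at least $1/2$. Hence
$$\mu_t\ \ge\ \mu:=c\sqrt{DT}\ \ge\ D^3\qquad\text{for all }t\ge\lfloor T/2\rfloor.\tag{3}$$
In particular, $G\succeq V_T/2$.

**Step 2: the standard error at $x^*$ is small.** The Jacobian $J$ of $f$ at $\theta^*$ has norm at most $2$, and
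$$\|f(\theta^*+e)-x^*-Je\|\le C\|e\|^2\quad\text{for all }e.$$
This is Taylor's theorem for $\|e\|\le1/4$. For larger $e$, it holds because the left side is at most $2+2\|e\|$.

Average this bound over the models and use (b), (c) and (3). For $t\ge\lfloor T/2\rfloor$ we get
$$\big\|\mathbb E[X_{t+1}\mid\mathcal F_t]-x^*\big\|\le C\sqrt{D/\mu}+CD^2/\mu\le C\sqrt{D/\mu}.$$

Let $\bar X$ be the average of the last $n=T-\lfloor T/2\rfloor$ arms. Its martingale part has second moment at most $1/n$. So, outside an event of probability $0.01$,
$$\|\bar X-x^*\|\le C\sqrt{D/\mu}+10/\sqrt n .$$
Also $V_T\succeq n\bar X\bar X^\top$, which gives $\|\bar X\|_{V_T^{-1}}\le n^{-1/2}$. Therefore
$$\|x^*\|_{V_T^{-1}}\le\frac1{\sqrt n}+\frac{\|\bar X-x^*\|}{\sqrt\mu}\le\frac{11}{\sqrt n}+\frac{C\sqrt D}\mu\le\frac C{\sqrt T}.\tag{4}$$
Since $G\succeq V_T/2$, this proves the first inequality of the theorem.

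**Step 3: half of the eigenvalues are small.** On the sphere, Proposition 1 gives
$$\sum_t\|X_t-x^*\|^2=2R(T)/\|\theta^*\|\le CD^{3/2}\sqrt T .$$
The left side bounds the trace of $G$ restricted to $(x^*)^\perp$, and hence the sum of the $d-1$ smallest eigenvalues of $G$. Let $\Lambda=G+dI$. Its $\lfloor d/2\rfloor$-th smallest eigenvalue $h$ then satisfies
$$h\le d+CD^{3/2}\sqrt T/d\le CD^{3/2}\sqrt T/d.\tag{5}$$
For each admissible $\theta^*$, the bounds (3) to (5) hold together with probability at least $0.98$.

**Step 4: averaging over $\theta^*$.** This step rests on Stein's observation [24] that squared estimation errors accumulate in the radial direction. Draw $\theta^*\sim\mathcal N(0,I/d)$, and let $\theta'=\Lambda^{-1}\sum_tX_tY_t$. Given the data and the algorithm's randomness, $e=\theta^*-\theta'$ has law $\mathcal N(0,\Lambda^{-1})$.

For large $d$, each of the following events has probability at least $0.99$:
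$$\tfrac12\le\|\theta^*\|\le2,\qquad|\theta'^\top e|\le3\|\theta'\|_{\Lambda^{-1}},\qquad\|e\|_\Lambda^2\le2d,\qquad\|e\|^2\ge\frac d{4h}.$$
For the last one, note that $h\|e\|^2$ dominates a $\chi^2_{\lfloor d/2\rfloor}$ variable. With probability at least $0.9$, these four events and (3) to (5) all hold. We work on that intersection.

By (3), $\|e\|_{\Lambda^{-1}}\le\|e\|_\Lambda/\mu\le C/\sqrt T$. By (4), $\|\theta^*\|_{\Lambda^{-1}}\le C/\sqrt T$. Hence $\|\theta'\|_{\Lambda^{-1}}\le C/\sqrt T$, and (5) gives
$$x^{*\top}e=\frac{\|e\|^2+\theta'^\top e}{\|\theta^*\|}\ \ge\ \frac{cd^2}{D^{3/2}\sqrt T}-\frac C{\sqrt T}=\frac{c\sqrt{d/L^3}-C}{\sqrt T}.$$

It remains to replace $\theta'$ by $\theta^{\mathrm{LS}}$. We have $\theta^{\mathrm{LS}}-\theta'=dG^{-1}\theta'$, and (3) gives $G\succeq\Lambda/2$. Thus
$$|x^{*\top}(\theta^{\mathrm{LS}}-\theta')|\le d\,\|x^*\|_{G^{-1}}\|\theta'\|_{G^{-1}}\le Cd/T\le C/\sqrt T .$$
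Since $d\ge C_1L^3$, the second inequality of the theorem follows. The conclusion has probability at least $0.9$ under the prior, so it has probability at least $0.9$ for some admissible $\theta^*$. ∎

## 6 Ensemble Sampling and Perturbed-History Exploration

The intervals of Theorem 1 widen with $m$. This could be an artifact of conditioning on the whole transcript. We show that the widening is unavoidable even when one conditions only on the **record** $\mathcal R=(j_t,X_t)_{t\le T}$. For round robin, and hence for LinPHE [15, Proposition 2], the record is just the sequence of arms.

Take $\mathcal X=\{-1,1\}$ and Assumption G with $\sigma=1$. A confidence set $\mathcal I\subset\mathbb R$ may depend on all rewards, all perturbations and additional randomness. Call it **conditionally valid** if $\mathbb P_\theta(\theta\in\mathcal I\mid\mathcal R)\ge0.9$ for every $\theta\in[-1,1]$. Write $|\mathcal I|$ for its Lebesgue measure.

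**Theorem 4 (Cost of a large ensemble).** *Let $3\le\beta\le\sqrt T$, and use uniform or round-robin selection with any $m$. Every conditionally valid confidence set satisfies*
$$\mathbb E_0|\mathcal I|\ \ge\ \frac c{\sqrt T}\sqrt{1+\min\Big\{\frac m{\beta^2},\frac{\sqrt T}\beta\Big\}}\,.$$
*This order is attained when $m\le\beta\sqrt T$. It is also attained for LinPHE, whose optimal length is therefore $\Theta(\beta^{-1/2}T^{-1/4})$.*

**Discussion of Theorem 4.** With $\beta^2\asymp\log T$, an ensemble of order $\log T$ models and LinPHE enjoy the same regret bound. The former admits conditional intervals of length $\mathcal O(T^{-1/2})$, while the latter requires $\tilde\Omega(T^{-1/4})$. Redrawing the perturbations lets the sequence of arms average them out and reveal the data. The theorem concerns conditional coverage only: on this instance, unconditional intervals of length $\mathcal O(T^{-1/2})$ always exist.

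*Proof.* Draw the schedule $(j_t)$ in advance, and put
$$A_t=\sum_{s\le t}X_sY_s,\qquad N_t^j=W^j+\sum_{s\le t}X_sZ_s^j .$$
Each $X_s$ is a sign determined by the past and the schedule. So the variables $X_sY_s\sim\mathcal N(\theta,1)$ and $W^j,X_sZ_s^j\sim\mathcal N(0,\beta^2)$ are mutually independent and independent of the schedule. Together with the schedule, they determine the whole run through
$$X_t=\operatorname{sign}\big(A_{t-1}+N_{t-1}^{j_t}\big).\tag{6}$$
The likelihood ratio is $d\mathbb P_\theta/d\mathbb P_0=\exp(\theta A_T-T\theta^2/2)$.

**Step 1: the record nearly determines $A_T$.** Work under $\mathbb P_0$, and let $\varsigma^2=\operatorname{Var}(A_T\mid\mathcal R)$ and $w=\lceil\frac12\min(m,\beta\sqrt T)\rceil$. Among the last $w$ rounds, keep the first occurrence of each model. Let $n$ be the number of rounds kept.

For round robin, $n=w$. For uniform selection, $w-1\le m/2$, so $n$ stochastically dominates $1+\operatorname{Bin}(w-1,\frac12)$. In both cases $\mathbb E[1/n]\le2/w$.

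Condition on the schedule. Given also the path $(A_t)_t$, the kept arms are independent by (6). Arm $X_t$ equals $1$ with probability $\Phi(a_t)$, where $a_t=A_{t-1}/(\beta\sqrt t)$. Let $a=A_T/(\beta\sqrt T)$. For $t>T-w$,
$$\operatorname{Var}(a-a_t)=\frac1{\beta^2}\Big(1+\frac{t-1}t-\frac{2(t-1)}{\sqrt{tT}}\Big)\le\frac{2w}{\beta^2T}.$$
Let $\hat p$ be the fraction of kept arms equal to $1$. By Hoeffding's inequality and the Lipschitz continuity of $\Phi$,
$$\|\hat p-\Phi(a)\|_{L^4}\le C\Big(\frac1{\sqrt n}+\frac{\sqrt w}{\beta\sqrt T}\Big).$$

Let $a'$ be a conditionally independent copy of $a$ given $\mathcal R$. Since $\hat p$ is a function of $\mathcal R$, we have $\|\Phi(a)-\Phi(a')\|_{L^4}\le2\|\hat p-\Phi(a)\|_{L^4}$. Unimodality of $\varphi$ gives
$$|a-a'|\le|\Phi(a)-\Phi(a')|\Big(\frac1{\varphi(a)}+\frac1{\varphi(a')}\Big).$$
Moreover, $\mathbb E\,\varphi(a)^{-4}=4\pi^2(1-4/\beta^2)^{-1/2}\le C$ because $\beta\ge3$. By the Cauchy–Schwarz inequality,
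$$\mathbb E(a-a')^2\le C\Big(\frac1n+\frac w{\beta^2T}\Big).$$
Multiply by $\beta^2T/2$ and average over the schedule. Since $w\le\beta\sqrt T$,
$$\mathbb E\varsigma^2\le C(\beta^2T/w+w)\le C\beta^2T/w .$$
Trivially $\mathbb E\varsigma^2\le T$ as well. Hence $\mathbb E\varsigma^2\le CQ$, where $Q=T/\big(1+\min\{m/\beta^2,\sqrt T/\beta\}\big)\ge1$.

**Step 2: little information remains.** By (6), fixing the record restricts the Gaussian variables to a convex polyhedron. The conditional law of $\tilde A=A_T-\mathbb E_0[A_T\mid\mathcal R]$ is therefore log-concave. Log-concave laws have exponential tails at the scale of their standard deviation [17]. So there is a universal $c_0>0$ with $\mathbb E_0[e^{2c_0|\tilde A|/\varsigma}\mid\mathcal R]\le3/2$.

The likelihood ratio between the conditional laws under $\theta$ and under $0$ is $e^{\theta\tilde A}/\mathbb E_0[e^{\theta\tilde A}\mid\mathcal R]$. Its denominator is at least $1$ by Jensen's inequality. For $|\theta|\le\min(1,c_0/\varsigma)$, the $\chi^2$-divergence between these laws is thus at most $1/2$, and their total variation distance is below $0.4$.

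Conditional validity then gives $\mathbb P_0(\theta\in\mathcal I\mid\mathcal R)\ge1/2$ for all such $\theta$. Integrating over $\theta$ and applying Jensen's inequality,
$$\mathbb E_0|\mathcal I|\ge\mathbb E_0\min\Big(1,\frac{c_0}\varsigma\Big)\ge\frac1{1+\mathbb E_0\varsigma/c_0}\ge\frac c{\sqrt Q}.$$

**Step 3: attainment.** For $m\le\beta\sqrt T$, use Theorem 1. For LinPHE, $m=T$ and $j_t=t$, so the variables $N_t:=N_{t-1}^t\sim\mathcal N(0,\beta^2t)$ are independent of each other and of the path $(A_t)_t$. With $w=\lceil\beta\sqrt T/2\rceil$ and $k_t=\max(0,t-1-T+w)/w$, define
$$\check\theta=\frac{A_T-A_{T-w}}w-\sum_{t\le T}\frac{k_tN_t}{\beta^2t}.$$
This estimator is Gaussian with mean $\theta$. Its covariance with each $A_{t-1}+N_t$ is $k_t-k_t=0$, so by (6) it is independent of the record. Its variance is at most $1/w+2w/(\beta^2T)\le C/(\beta\sqrt T)$. The corresponding normal interval is conditionally valid and has the claimed length. ∎

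## 7 Conclusion

The persistent perturbations that drive exploration in linear ensemble sampling also protect its data from selection bias. At a tuning with $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ regret, they give exact inference within a constant factor of the fixed-design width, where least squares can lose a factor $\tilde\Omega(\sqrt d)$. This protection weakens as the ensemble grows, which separates small ensembles from LinPHE. Two questions remain open: whether comparable intervals exist under general martingale noise, and whether a separation from LinPHE holds for unconditional coverage.

# Appendix

## A Proofs of Lemma 2 and Proposition 1

We use the self-normalized bound of [1]. If each $\zeta_t$ is $1$-subGaussian given the past and $X_t$, then with probability at least $1-\delta$, for all $t\le T$,
$$\Big\|\sum_{s\le t}X_s\zeta_s\Big\|_{V_t^{-1}}^2\le d\log(1+T/d)+2\log(1/\delta).\tag{7}$$

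*Proof of Lemma 2.* Write $\theta_t^j=\hat\theta_t+\beta V_t^{-1}P_t^j$, where
$$\hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s,\qquad P_t^j=\beta^{-1}\Big(W^j+\sum_{s\le t}X_sZ_s^j\Big).$$
By (7), with probability at least $1-1/T$, for all $t$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le2\sigma\sqrt{dL}+S\le\beta/2,\tag{8}$$
provided $C_0\ge16$.

Each process $P^j$ is built from standard Gaussian perturbations, and so is $m^{-1/2}\sum_jP^j$. Apply (7) and Gaussian norm concentration to these $m+1$ processes. With probability at least $1-1/T$, all of them have $V_t^{-1}$-norm at most $\Gamma=C\sqrt{dL+\log m}$ at all times. Together with (8), this proves (b) and (c).

Part (a) is the exceedance property identified in [9]. We give a direct proof without optimizing constants. Let $p_0=\Phi(-8)$ and $p=p_0/8$. Fix a unit vector $y$, and put
$$M_t=(y^\top P_t^j)_{j\in[m]},\qquad v_t=\|y\|_{V_t}^2\in[1,1+T].$$
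Call a time $t$ *bad* if fewer than $pm$ coordinates of $M_t$ exceed $2\sqrt{v_t}$.

Fix $v\in\{2,4,8,\dots\}$, and let $E$ be the event that some bad time has $v_t\in[v/2,v]$. Let $\rho$ be the first $t$ such that $t=T$, or $v_{t+1}>v$, or $t$ is bad with $v_t\ge v/2$. This is a stopping time for the filtration that reveals $X_{t+1}$ at time $t$, and $v_\rho\le v$.

For every $a\in\mathbb R^m$, the process $\exp(ia^\top M_t+\|a\|^2v_t/2)$ stopped at $\rho$ is a bounded martingale with mean $1$. So, for an independent $g\sim\mathcal N(0,I_m)$,
$$\Xi=M_\rho+\sqrt{v-v_\rho}\,g\ \sim\ \mathcal N(0,vI_m).$$
Let $F$ count the coordinates of $\Xi$ above $8\sqrt v$. Then $F\sim\operatorname{Bin}(m,p_0)$, and Chernoff's bound gives $\mathbb P(F\le p_0m/2)\le e^{-p_0m/8}$.

On $E$, the time $\rho$ is bad and $v-v_\rho\le v/2$. A coordinate of $M_\rho$ that is at most $2\sqrt{v_\rho}$ contributes to $F$ with conditional probability at most $\Phi(-6\sqrt2)\le e^{-4}p_0$. The conditional mean of $F$ is therefore at most $(p+e^{-4}p_0)m\le p_0m/4$. By Markov's inequality, $F\le p_0m/2$ with conditional probability at least $1/2$. Thus $\mathbb P(E)\le2e^{-p_0m/8}$.

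Take a union bound over the $\mathcal O(L)$ relevant values of $v$ and over an $\epsilon$-net of unit vectors $y$, where $\epsilon^{-1}=(2+\Gamma)\sqrt{1+T}$. The net has at most $(3/\epsilon)^d\le e^{Cd(L+\log\log m)}$ points. For large $C_0$, no net point has a bad time, with probability at least $1-1/T$.

Now let $y'$ be any unit vector and $y$ a net point within distance $\epsilon$. For at least $pm$ indices $j$,
$$y'^\top P_t^j\ge2\|y'\|_{V_t}-(2+\Gamma)\|y-y'\|_{V_t}\ge2\|y'\|_{V_t}-1\ge\|y'\|_{V_t}.$$
Taking $y'$ proportional to $V_t^{-1}u$ gives $u^\top V_t^{-1}P_t^j\ge\|u\|_{V_t^{-1}}$. Combining this with (8) proves (a). ∎

*Proof of Proposition 1.* We use the following case of Theorem 2 of [15]. Suppose $X_t$ is greedy for $\theta_t$. Suppose also that on events $\mathcal E_t\in\mathcal F_{t-1}$,
$$\|\theta_t-\theta^*\|_{V_{t-1}}\le\gamma\quad\text{and}\quad\mathbb P\big(X_t^\top\theta_t\ge x^{*\top}\theta^*\mid\mathcal F_{t-1}\big)\ge p .$$
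Then on $\bigcap_t\mathcal E_t$, outside an event of probability $\delta$,
$$R(T)\le\gamma\Big(1+\frac2p\Big)\sqrt{2dT\log(1+T/d)}+\frac\gamma p\sqrt{2T\log(1/\delta)} .$$

Let $\mathcal E_t$ be the event that (a) and (b) of Lemma 2 hold at time $t-1$. Part (b) gives $\gamma=C\beta\sqrt{dL}$. Part (a) with $u=x^*$ gives the optimism condition, because $X_t^\top\theta_t\ge x^{*\top}\theta_t$. Taking $\delta=1/T$ completes the proof. ∎

## B Proof of Lemma 1

For $0\preceq A\preceq I$ we have $e^{-A}\preceq I-A/2$. Hence
$$\log\mathbb E[e^{-A_t}\mid\mathcal G_{t-1}]\preceq-\tfrac12\mathbb E[A_t\mid\mathcal G_{t-1}].$$
Lieb's concavity theorem gives $\mathbb E\operatorname{tr}\exp(H+B)\le\operatorname{tr}\exp(H+\log\mathbb Ee^B)$ for a fixed symmetric $H$ and a random symmetric $B$ [26]. By monotonicity of the trace exponential,
$$\operatorname{tr}\exp\Big(\frac12\sum_{s\le t}\mathbb E[A_s\mid\mathcal G_{s-1}]-\sum_{s\le t}A_s\Big)$$
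is therefore a nonnegative supermartingale that starts at $d$. By Ville's inequality, it stays below $d/\delta$ with probability at least $1-\delta$. On that event, the largest eigenvalue of the exponent never exceeds $\log(d/\delta)$. ∎
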